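\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lmax}{L_{\max}}
\newcommand{\lmin}{L_{\min}}
\newcommand{\tw}{{\sc Orient-TW}}

\begin{document}

\title{The Limits of Black-Box Dynamic Programming\\ for Orienteering with Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In orienteering with time-windows, one seeks a walk that serves as many vertices as possible, each during its own interval of time. A standard approach, set out by Chekuri and Korula, is to solve sub-problems with an $\alpha$-approximate black box for orienteering and to paste the answers together by dynamic programming. For integer windows of length at most $L$ it gives the ratio $O(\alpha\log L)$.

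We model this approach by \emph{pasting circuits}. These are dynamic programs that combine solutions to orienteering and deadline-type sub-problems without counting a vertex twice. Their structure may depend arbitrarily on the graph and the windows, but not on which vertices request service. For fixed $\alpha\ge1$ and $\eps\in(0,1)$ we prove the following, with no complexity assumption.
\begin{itemize}
\item On some undirected $n$-vertex graphs with dyadic windows of $\beta$ lengths, every pasting circuit of size at most $2^{n^{1-\eps}}$ has ratio at least $(1-\eps)\alpha\beta$. Keeping only the best length already gives $\alpha\beta$.
\item Hence such circuits have worst-case ratio at least $(1-\eps)\alpha\log L/\log\log L$ for large $L$, and $\Omega(\log n/\log\log n)$.
\item Pasting circuits of pseudo-polynomial size achieve $(1+o(1))\alpha\log L/\log\log L$ and $O(\log n/\log\log n)$ in undirected graphs. For dyadic windows the first bound needs only orienteering sub-problems.
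\end{itemize}
Up to constant factors, the best ratio in this model is the square of the ratio $\sqrt{\log n/\log\log n}$ that Zhao and Xiao achieve in polynomial time.
\end{abstract}

\section{Introduction}

An instance of orienteering with time-windows (\tw) consists of an edge-weighted graph on a set $V$ of $n$ vertices, endpoints $s,s'$, a time limit $T$, and a window $I(v)=[R(v),D(v)]\subseteq[0,T]$ for each vertex. A walk leaves $s$ at time $0$, may wait, and must reach $s'$ by time $T$. It \emph{serves} $v$ if it is at $v$ at some time in $I(v)$, and the goal is to serve as many vertices as possible. Without windows this is the orienteering problem. We write $\lmax$ and $\lmin$ for the largest and smallest window lengths. A window is \emph{dyadic} if it has the form $[j2^i,(j+1)2^i]$ with integers $i,j\ge0$.

Given an $\alpha$-approximation for orienteering, Chekuri and Korula \cite{CK} obtained three ratios for \tw: $O(\alpha\log\lmax)$ for integer windows, $O(\alpha\max\{\log\opt,\log(\lmax/\lmin)\})$ in general, and $O(\alpha\log(\lmax/\lmin))$ when the endpoints are free. Their basic method is to shrink the windows in $\beta$ different ways, so that each of the resulting instances is \emph{modular}: it falls apart into orienteering problems on disjoint vertex sets and consecutive intervals. A dynamic program pastes the solutions together, and the best of the $\beta$ walks is an $\alpha\beta$-approximation. They observe that much earlier work fits this pattern, and ask whether the black-box use of orienteering can be avoided.

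Zhao and Xiao \cite{ZX} have since given a polynomial-time $O(\sqrt{\log n/\log\log n})$-approximation, and shown that this order is optimal unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. That does not tell us how far pasting itself can go, and the method has much unused freedom. One could mix several window lengths in a sub-problem, let the metric decide which sub-problem receives a vertex, guess many vertices of an optimal walk, or solve small sub-problems exactly. We show that all these devices together save at most a factor $O(\log\log\lmax)$. Table~\ref{tab} gives the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound & Lower bound\\ \hline
Polynomial time \cite{ZX} & $O(\sqrt{\log n/\log\log n})$ & same order, if $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$\\ \hline
Pasting & $O(\log n/\log\log n)$ & $\Omega(\log n/\log\log n)$\\ \hline
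Pasting, integer windows, $\lmax\le L$ & $(1+o(1))\alpha\frac{\log L}{\log\log L}$ & $(1-\eps)\alpha\frac{\log L}{\log\log L}$\\ \hline
Pasting, $\beta$ dyadic lengths & $\alpha\beta$ \cite{CK} & $(1-\eps)\alpha\beta$\\ \hline
\end{tabular}
\caption{Ratios in undirected graphs, for fixed $\alpha$ and $\eps$. For pasting circuits, the upper bounds have pseudo-polynomial size and the lower bounds hold up to size $2^{n^{1-\eps}}$.}
\label{tab}
\end{table}

\medskip\noindent{\bf Results:}
A pasting circuit is built for a fixed graph with fixed windows, and its input is the set of vertices that request service. It passes sub-problems to a black box, chooses between partial solutions, and joins partial solutions drawn from disjoint vertex sets. The sub-problems are orienteering problems, or problems in which every window contains the start or the end of the allotted interval. For fixed $\alpha$ and $\eps$ we prove the following.
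\begin{itemize}
\item On dyadic windows of $\beta$ lengths, circuits of size $2^{n^{1-\eps}}$ cannot beat $(1-\eps)\alpha\beta$ (Theorem~\ref{thm:main}). The hard instances are small enough to give all the lower bounds for pasting in Table~\ref{tab}, whether the endpoints are specified or free.
\item With a $3$-approximate black box, a lower bound of $\Omega(\log\lmax/\log\log\lmax)$ remains even if the circuit is also credited with every request at distance zero from its solution (Theorem~\ref{thm:free}).
\item Circuits of pseudo-polynomial size attain the upper bounds in Table~\ref{tab} (Theorem~\ref{thm:upper}). They use both kinds of sub-problem, except that the bounds in $L$ and $\beta$ need only orienteering when the windows are dyadic.
\end{itemize}
The lower bounds concern a class of algorithms and are not NP-hardness results. In particular, they do not cover algorithms that delete the vertices returned by one call before making the next, such as the greedy algorithms of \cite{CKu,CP}.

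\medskip\noindent{\bf Related Work:}
The use of orienteering as a black box for \tw{} goes back to Bansal et al.\ \cite{BBCM}; Frederickson and Wittman \cite{FW} shrink windows of equal length. One can take $\alpha=2+\eps$ in undirected graphs \cite{CKP} and $\alpha=O(1)$ in directed graphs \cite{ZX}. The strongest earlier lower bound for \tw{} that we know of is the conditional one in \cite{ZX}.

Pasting circuits extend the $(\max,+)$ circuits used to model dynamic programming since Jerrum and Snir \cite{JSn}. The closest work is that of Jukna and Seiwert \cite{JS}, who proved the first lower bounds for approximation by such circuits and showed that greedy algorithms can outperform them. Kluk and Nederlof \cite{KN} give lower bounds for exact TSP. In our model a single input gate may solve an NP-hard problem. Lemma~\ref{lem:cut} is a many-part form of the standard decomposition of a circuit into products \cite{JSn,JS}, and Lemma~\ref{lem:narrow} uses the expander-walk estimate of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.

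\section{Preliminaries and the Model}

Graphs are undirected, logarithms have base $2$, and $z_+=\max\{z,0\}$. We call an instance of \tw{} a \emph{network}. A set $F\subseteq V$ is \emph{feasible} if one walk serves all of it. For a set $X\subseteq V$ of \emph{requests}, $\opt(X)$ is the size of a largest feasible subset of $X$. This is the ordinary problem in which only the vertices of $X$ count.

For a nonempty family $\cP$ of subsets of $V$, let $\val(\cP,X)=\max_{F\in\cP}|F\cap X|$. The \emph{support} of $\cP$ is the union of its members. The \emph{join} of several families consists of all unions of one member from each. As in \cite{CK}, a \emph{restricted version} of a network replaces each window by a sub-interval, possibly empty.

\subsection{Pasting circuits}

A \emph{call} is a sub-problem of one of two kinds, given by a set $U\subseteq V$ and vertices $u,u'$.
\begin{itemize}
\item An \emph{orienteering call} also has a budget. Its solutions are the subsets of $U$ that lie on a $u$--$u'$ walk within the budget. Windows are ignored, and $U$ is arbitrary.
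\item A \emph{boundary call} also has an interval $[t_1,t_2]$, and every window of $U$ must contain $t_1$ or $t_2$. Its solutions are the subsets of $U$ served by a walk that leaves $u$ at time $t_1$ and reaches $u'$ by time $t_2$. The call may use the windows of any restricted version.
\end{itemize}
Boundary calls include the sub-problems with deadlines only, or release times only, that appear in \cite[Section 3.2]{CK}. We identify a call with its family of solutions, which we assume contains the empty set.

\begin{definition}
A \emph{pasting circuit} is an acyclic circuit with one output gate, in which each gate $g$ has a family $\cF_g$. An input gate is a call. Every other gate has two inputs, and is either a \emph{choice gate}, whose family is the union of their families, or a \emph{join gate}, whose family is their join. The inputs of each join gate must have disjoint supports, and every set in the family of the output gate must be feasible. The \emph{size} of the circuit is its number of gates.
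\end{definition}

In a \emph{run} on $X$, each gate $g$ holds a set $F_g\in\cF_g$ with $F_g\subseteq X$. An \emph{$\alpha$-approximate black box} answers each call $\cP$ with such a set of size at least $\val(\cP,X)/\alpha$. A join gate holds the union of its two input sets. A choice gate forwards one of them, by any rule, which may depend on all of $X$. The \emph{ratio} of the circuit is the worst value of $\opt(X)/|F_{\rm out}|$ over all $X$ with $\opt(X)>0$ and all $\alpha$-approximate black boxes.

The two requirements in the definition say only that the dynamic program does not overcount. Indeed, suppose that every gate feeds the output, and evaluate the circuit numerically with exact calls, $\max$ and $+$. If the result never exceeds $\opt(X)$, then the inputs $X=\{v\}$ force disjoint supports, and the inputs $X\in\cF_{\rm out}$ force feasibility.

A choice among circuits is again a circuit. So size $2^{n^{1-\eps}}$ allows an algorithm to inspect $X$ with unlimited computation and then select one of exponentially many dynamic programs.

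\subsection{Circuits for modular instances}

Suppose that all lengths and times are multiples of a \emph{tick} $1/\ell$, where $\ell$ is an integer, and let $\Delta=T\ell$. A restricted version is \emph{blocked} if there are intervals with disjoint interiors, called blocks, such that each nonempty window is assigned to a block that contains it and shares an endpoint with it. It is \emph{modular} if each nonempty window equals its block. The next proposition restates the method of \cite[Section 2]{CK}.

\begin{prop}\label{prop:dp}
Suppose that every window is the union of its sub-intervals in $\beta$ blocked versions whose window endpoints are ticks. Then some pasting circuit of size $\beta(n\Delta)^{O(1)}$ has ratio at most $\alpha\beta$. If the versions are modular, it uses only orienteering calls.
\end{prop}
\begin{proof}
Fix a version and list its nonempty blocks in order. For each vertex $u$ and tick $t\ge\mathrm{dist}(s,u)$, a gate $\Pi_i(u,t)$ holds vertices of the first $i$ blocks that can be served on the way to $u$ by time $t$. The gates $\Pi_0(u,t)$ hold the empty set.

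For ticks $t_1\le t_2$ in block $i$, let $U$ consist of the vertices of that block whose windows meet $[t_1,t_2]$. Each of these windows contains $t_1$ or $t_2$, so $U$ is allowed in a boundary call. In a modular version each contains both, and an orienteering call suffices. The gate $\Pi_i(u,t)$ chooses the largest among $\Pi_{i-1}(u,t)$ and the joins of $\Pi_{i-1}(u_1,t_1)$ with the call from $u_1$ to $u_2$ in $[t_1,t_2]$, over all choices with $t_2+\mathrm{dist}(u_2,u)\le t$.

An optimal walk for the version may be assumed to serve vertices at ticks, one block after another. By induction on $i$, the last gate for $(s',T)$ holds at least a $1/\alpha$ fraction of its reward. Some version has optimum at least $\opt(X)/\beta$, and we choose the best. For free endpoints, drop the conditions involving $s$ and $s'$.
\end{proof}

\subsection{Cutting a run into pieces}

A run may combine very many calls. We group them into a few parts, each drawn from a family that is named by at most two gates. For gates $g,g'$, let $\cR(g,g')$ consist of the sets $A$ that avoid the support of $\cF_{g'}$ and satisfy $A\cup F\in\cF_g$ for all $F\in\cF_{g'}$. The \emph{pieces} of a circuit are the families $\cF_g$ and the nonempty families $\cR(g,g')$. They do not depend on $X$, and a circuit of size $S$ has at most $2S^2$ of them.

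\begin{lemma}\label{lem:cut}
Fix a run, a gate $g$ and a number $w>0$. There are pieces $\cP_1,\dots,\cP_k$ and sets $A_j\in\cP_j$ with union $F_g$ such that:
\begin{enumerate}
\item the pieces have disjoint supports, and their join is contained in $\cF_g$;
\item for each $j$, either $\cP_j$ is a call and $A_j$ is its answer, or $|A_j|\le w$;
\item $k\le\max\{1,\,4|F_g|/w-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use induction on $a=|F_g|$. If $a\le w$, take the single piece $\cF_g$. Otherwise $4a/w-1>3$. Descend from $g$ to a call, following the forwarded input at each choice gate and the input with the larger set at each join gate. Let $g'$ be the last gate on this path with $|F_g\setminus F_{g'}|\le w$.

The set $F_g\setminus F_{g'}$ is the union of the sets held by the side inputs of the join gates above $g'$. Their supports avoid that of $\cF_{g'}$, so this set belongs to $\cR(g,g')$. If $g'$ is a call, the pieces $\cR(g,g')$ and $\cF_{g'}$ suffice.

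Otherwise $g'$ is a join gate, and its inputs hold sets of sizes $a_2\le a_1<a-w$, with $a_1+a_2\le a$. Take $\cR(g,g')$ and the pieces obtained inductively for the two inputs. The first two properties follow. The number of pieces is at most $3$ if $a_1\le w$, at most $4a_1/w+1$ if $a_2\le w<a_1$, and at most $4(a_1+a_2)/w-1$ if $a_2>w$. Each of these is at most $4a/w-1$.
\end{proof}

A list of nonempty families is \emph{compatible} if their supports are disjoint and every set in their join is feasible. At the output gate, Lemma~\ref{lem:cut} gives a compatible list.

\section{The Bounds}

We place requests along random walks in an expander, so that an optimal solution serves about $\beta$ of them per tick. The members of a compatible list must divide the vertices among themselves before seeing the requests. We show that calls then collect only about one request per tick, and that pieces with small support collect much less. Lemma~\ref{lem:cut} makes the remaining pieces negligible.

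\subsection{The hard network}\label{sec:net}

Fix $\eps\in(0,1)$, $\eta\in(0,1/16]$, an integer $\beta\ge2$, and a power of two $b\ge8\beta/\eta$. There is a degree $d=d(\eta)$ such that, for all large $m$, some $d$-regular multigraph $H$ on $m$ vertices has all nontrivial eigenvalues of its random-walk matrix in $[-\eta,\eta]$; see \cite{Fr}. Put
\[
L=b^{\beta-1},\quad \theta=\lceil\log(2\beta^2/\eta)\rceil,\quad h=\lceil\beta\theta/\eta\rceil,\quad r=\lceil h/\eta\rceil,\quad K=\lceil64\beta rL/\eta\rceil .
\]
Choose integers
\begin{equation}\label{eq:ZN}
Z\ge\beta r^2K^2Ld^h/\eta,\qquad N\ge(10Z\beta^2K^2/\eta^2)^{1/\eps},
\end{equation}
with $N$ large enough that $H$ exists for $m=NZ$. Finally, put
\[
\ell=N(r+h),\qquad B=LNr,\qquad \xi=\eta B/K,\qquad w=\eta B/(8rL).
\]
These choices give $N\ge h$, $K\le\eta B$, $B\le\eta m$ and $8\beta B/w\le K$.

The windows are the intervals $[jb^i,(j+1)b^i]\subseteq[0,L]$ with $0\le i<\beta$. There are fewer than $2L$ of them, and their total length is $\beta L$. We call the $L$ unit windows \emph{slots}, and the vertices of $H$ \emph{sites}. The network has a vertex $(c,J)$, with window $J$, for each site $c$ and window $J$. Thus $n<2Lm$. Vertices at sites $c,c'$ are joined by an edge of length $\min\{\mathrm{dist}_H(c,c'),h\}$ ticks, where a tick is $1/\ell$. Take $T=L$, and let $s=s'$ be any vertex. Note that $\Delta\le n$.

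Whenever we bound a feasible set from above, we allow free endpoints. Distinct sites are at least a tick apart. Hence, for any walk,
\begin{equation}\label{eq:cap}
\#\{(\sigma,c):\text{the walk is at site $c$ during slot $\sigma$}\}\le L(\ell+1)\le(1+2\eta)B .
\end{equation}

A \emph{trail} is a random walk $c_1,\dots,c_r$ in $H$ with $c_1$ uniform; we call its $r$ positions \emph{steps}. Draw $N$ independent trails for each slot, for a total of $B$ steps. A trail of slot $\sigma$ requests every vertex $(c_i,J)$ with $J\supseteq\sigma$. Let $X$ be the set of all requested vertices.

\begin{lemma}\label{lem:X}
(i) A walk from $s$ to $s$ serves all of $X$. Moreover $|X|\le\beta B$ and $\E|X|\ge(1-3\eta)\beta B$.

(ii) For a fixed nonempty family $\cP$ and a fixed $U\subseteq V$, the probability that $\val(\cP,X\cap U)$ differs from its mean by more than $\xi$ is at most $2\exp(-10n^{1-\eps})$. In particular, if $S\le2^{n^{1-\eps}}$, then any $6S^2$ such events have total probability below $1/100$.
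\end{lemma}
\begin{proof}
(i) Reaching a trail and following it takes at most $h+r-1$ ticks. So all trails of a slot can be served in that slot, with $N\ge h$ ticks left to return to $s$.

Each step requests $\beta$ vertices. Steps on different trails coincide with probability $1/m$. If $A$ is the random-walk matrix, steps $i$ apart on one trail coincide with probability $\mathrm{tr}(A^i)/m\le1/m+\eta^i$. The expected number of coinciding pairs is therefore at most $B^2/m+2\eta B\le3\eta B$. So the trails cover at least $(1-3\eta)B$ sites in expectation, and each such site has at least $\beta$ requests.

(ii) Replacing one of the $LN$ trails changes the value by at most $\beta r$. The bounded-differences inequality \cite{McD} bounds the probability by
\[
2\exp\Big(-\frac{2\xi^2}{LN\beta^2r^2}\Big)=2\exp\Big(-\frac{2\eta^2LN}{\beta^2K^2}\Big)\le2\exp(-20LZN^{1-\eps})\le2\exp(-10n^{1-\eps}).\qedhere
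\]
\end{proof}

\subsection{What a compatible list can collect}\label{sec:list}

Fix a compatible list $\cP_1,\dots,\cP_k$ with $k\le K$ and supports $U_1,\dots,U_k$. The main idea is to give each family its own input. Draw independent copies $X_1,\dots,X_k$ of $X$, each with its own trails, and choose $F_j\in\cP_j$ attaining $\val(\cP_j,X_j)$. Then $\E|F_j\cap X_j|=\E\,\val(\cP_j,X)$. By compatibility, a single walk still serves $\bigcup_jF_j$.

Attribute each vertex of $F_j\cap X_j$ to a trail of copy $j$ that requests it. A trail is \emph{crowded} if one of its sites is at $H$-distance less than $h$ from a site of another trail, in any copy. Otherwise it is \emph{isolated}. A ball of radius $h-1$ has at most $d^h$ sites, so the expected number of crowded trails is at most $(KB)^2d^h/m$. By \eqref{eq:ZN},
\begin{equation}\label{eq:crowd}
\E[\text{number of vertices attributed to crowded trails}]\le\beta r(KB)^2d^h/m\le\eta B .
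\end{equation}

Let $y_j(c,\sigma)$ be the number of windows $J\supseteq\sigma$ with $(c,J)\in U_j$. The supports are disjoint, so $\sum_jy_j(c,\sigma)\le\beta$. We call $\cP_j$ \emph{narrow} if $|U_j|\le m/(4r)$.

\begin{lemma}\label{lem:narrow}
The sum of $\E\,\val(\cP_j,X)$ over the narrow families is at most $5\eta B$.
\end{lemma}
\begin{proof}
For a narrow $\cP_j$ and a slot $\sigma$, let $W=\{c:y_j(c,\sigma)\ge1\}$, and let $\mu=\mu_{j,\sigma}=|W|/m$. Then $\mu\le1/(4r)$ and $\sum_j\mu_{j,\sigma}\le\beta$. For a trail of copy $j$ and slot $\sigma$, let $Q$ be its number of steps in $W$. At most $\beta Q$ vertices are attributed to it.

Let $P$ be the coordinate projection onto $W$. The matrix $A^i$ is within $\eta^i$, in operator norm, of the matrix with all entries $1/m$. Hence $\|PA^iP\|\le\mu+\eta^i$. So $e$ specified steps, with successive gaps $i_1,\dots,i_{e-1}$, all lie in $W$ with probability
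\[
\frac1m\mathbf 1_W^{\top}(PA^{i_1}P)\cdots(PA^{i_{e-1}}P)\mathbf 1_W\le\mu\prod_{a<e}(\mu+\eta^{i_a}).
\]
Since $\sum_{i=1}^r(\mu+\eta^i)\le1/2$, a union bound gives $\Pr[Q\ge e]\le r\mu2^{1-e}$. Thus $\E(Q-\theta)_+\le r\mu2^{1-\theta}$. Summed over all trails of the narrow families, $\beta(Q-\theta)_+$ has expectation at most $\beta^22^{1-\theta}B\le\eta B$.

Isolated trails are $h$ ticks apart, so the walk serves vertices on at most $1+L\ell/h$ of them. Allowing $\beta\theta\le\eta h$ vertices for each accounts for at most $\eta(h+L\ell)\le3\eta B$ vertices. Adding the excess bounded above and \eqref{eq:crowd} proves the lemma.
\end{proof}

For calls we use the nesting of the windows. Fix $j$ and $c$, and consider the windows $J$ with $(c,J)\in U_j$. Let $p_j(c)$ be the number of minimal ones, and let $\Lambda_j(c)$ be the total length of all of them. Then $\sum_j\Lambda_j(c)\le\beta L$. We claim that for every integer $\kappa\ge1$,
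\begin{equation}\label{eq:depth}
\sum_\sigma\big(y_j(c,\sigma)-\kappa\big)_+\le2p_j(c)\,b^{-\kappa}\Lambda_j(c).
\end{equation}
To see this, define the depth of one of these windows as the number of them that contain it, itself included. The left side is the total length of the windows of depth greater than $\kappa$. The windows of depth $e$ have disjoint interiors, so there are at most $p_j(c)$ of them. Each has length at most $b^{1-e}\Lambda_j(c)$. Summing over $e>\kappa$ gives \eqref{eq:depth}.

\begin{lemma}\label{lem:calls}
The sum of $\E\,\val(\cP_j,X)$ over the calls is at most $(1+4\eta)B$.
\end{lemma}
\begin{proof}
Ignore pairs $(j,c)$ with $p_j(c)=0$. For an orienteering call put $\kappa_j(c)=p_j(c)$. Vertices at one site are at distance zero, so we may enlarge $F_j$, within $\cP_j$, to contain every vertex of $U_j$ at each site that it uses. The walk serving $\bigcup_jF_j$ must then be at such a site in at least $\kappa_j(c)$ different slots, one inside each minimal window.

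For a boundary call put $\kappa_j(c)=1$, so the same conclusion is trivial. Here $p_j(c)\le4$, because each of $t_1,t_2$ lies in at most two minimal windows. For both kinds of call, $2p_j(c)b^{-\kappa_j(c)}\le8/b$.

A site $c$ on an isolated trail determines the copy $j$ and the slot $\sigma$ of that trail. If $\cP_j$ is a call and $F_j$ uses $c$, the site contributes at most
\[
y_j(c,\sigma)\le\kappa_j(c)+\big(y_j(c,\sigma)-\kappa_j(c)\big)_+
\]
vertices. By \eqref{eq:cap}, the terms $\kappa_j(c)$ sum to at most $(1+2\eta)B$. We bound the other terms by summing over all steps, whether used or not. Each step is uniform, so by \eqref{eq:depth} the expected sum is at most
\[
\frac{Nr}{m}\sum_c\sum_j\frac8b\Lambda_j(c)\le\frac{8\beta}{b}B\le\eta B .
\]
Adding \eqref{eq:crowd} completes the proof.
\end{proof}

\subsection{A lower bound of $(1-\eps)\alpha\beta$}

\begin{theorem}\label{thm:main}
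For every $\alpha\ge1$ and $\eps\in(0,1)$ there is a constant $C$ with the following property. For every $\beta\ge2$ there are infinitely many undirected networks with dyadic windows of $\beta$ lengths, $\lmin=1$, $\lmax\le(C\beta)^{\beta-1}$ and $\Delta\le n$, on which every pasting circuit of size at most $2^{n^{1-\eps}}$ has ratio at least $(1-\eps)\alpha\beta$. One of these networks has $n\le2^{C\beta\log\beta}$. The statement holds for both specified and free endpoints.
\end{theorem}
\begin{proof}
Use the network of Section~\ref{sec:net} with $\eta=\eps/(16\alpha)$ and the smallest allowed $b$. Then $b\le16\beta/\eta$, and $h$, $r$ and $\log K$ are all $O(\beta\log\beta)$. The smallest allowed $Z$ and $N$ give $\log n=O(\beta\log\beta)$. Larger values of $N$ give the other networks.

Fix a circuit of size $S\le2^{n^{1-\eps}}$. Apply Lemma~\ref{lem:X}(ii) to all its pieces and to the family $\{V\}$. We obtain a set $X$ on which every piece has value within $\xi$ of its mean, and for which
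\[
\opt(X)=|X|\ge(1-4\eta)\beta B .
\]
Let the black box answer each call $\cP$ with exactly $\lceil\val(\cP,X)/\alpha\rceil$ requests. Apply Lemma~\ref{lem:cut} to the output, which has at most $\beta B$ vertices. This gives a compatible list of at most $K$ pieces. The list depends on $X$, but Lemmas~\ref{lem:narrow} and~\ref{lem:calls} bound the means for every such list.

Fewer than $4rn/m<8rL$ pieces are not narrow, since the supports are disjoint. Those among them with $|A_j|\le w$ contribute at most $8rLw=\eta B$ vertices. Every other $A_j$ is the answer to a call or lies in a narrow piece. Therefore
\[
|F_{\rm out}|\le\frac{(1+4\eta)B}{\alpha}+K+5\eta B+K\xi+\eta B\le\Big(\frac1\alpha+12\eta\Big)B,
\]
where $K$ pays for rounding up the answers and $K\xi$ for deviations from the means. The ratio is at least $\alpha\beta(1-4\eta)/(1+12\alpha\eta)\ge(1-\eps)\alpha\beta$.
\end{proof}

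\begin{corollary}\label{cor}
Fix $\alpha\ge1$ and $\eps\in(0,1)$. Pasting circuits of size at most $2^{n^{1-\eps}}$ have worst-case ratio $\Omega(\log n/\log\log n)$. For all large $L$, their worst-case ratio on networks with dyadic windows, $\lmin=1$ and $\lmax\le L$ is at least $(1-\eps)\alpha\log L/\log\log L$.
\end{corollary}
\begin{proof}
If $n\le2^{C\beta\log\beta}$, then $\beta=\Omega(\log n/\log\log n)$. For the second claim, apply the theorem with $\eps/2$ and the largest $\beta$ such that $(C\beta)^{\beta-1}\le L$. This $\beta$ is $(1+o(1))\log L/\log\log L$.
\end{proof}

In these networks $\lmax/\lmin=\lmax$ and $\opt\le n$. The corollary therefore limits all three guarantees of \cite{CK}.

\subsection{Requests collected by accident}

In the example above, a solution for the shortest windows could be improved by adding all requests at the sites it uses. We now add decoy requests that defeat this repair.

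\begin{theorem}\label{thm:free}
For every $\eps\in(0,1)$ and $\beta\ge16$ there are an undirected network with dyadic windows, $\lmin=1$ and $\lmax\le(2\beta^4)^{\beta-1}$, and a $3$-approximate black box, with the following property. For every pasting circuit of size at most $2^{n^{1-\eps}}$, there is an input with $\opt>0$ on which at most $82\,\opt/\beta$ requests are at distance zero from the output.
\end{theorem}
\begin{proof}
Take $\eta=1/\beta$, and let $b$ be the smallest power of two that is at least $\beta^4$. Put $M=\beta^r$, and require $Z\ge90M^2KLr/\eta$ in addition to \eqref{eq:ZN}. A request is \emph{lone} if no other request shares its site. The black box returns a largest solution consisting of lone requests, provided this is a $3$-approximation. Otherwise it returns an optimal solution.

For a call with support $U$, let $U^*$ consist of the vertices whose windows are maximal among those of $U$ at the same site. Let $U^\circ=U\setminus U^*$. We first show that the calls in any compatible list of at most $K$ families satisfy
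\begin{equation}\label{eq:inner}
\sum_j\E\,\val(\cP_j,X\cap U_j^\circ)\le5\eta B .
\end{equation}
Argue as in Lemma~\ref{lem:calls}, with $F_j$ optimal for $X_j\cap U_j^\circ$. Crowded trails contribute at most $\eta B$ in expectation. Sites with $p_j(c)\ge\beta^2$ occur only for orienteering calls. By \eqref{eq:cap}, at most $(1+2\eta)B/\beta^2$ such sites on isolated trails are used, and they contribute at most $2\eta B$. At any other site, a step of slot $\sigma$ requests $(y_j(c,\sigma)-1)_+$ vertices of $U_j^\circ$. By \eqref{eq:depth}, the expected number of these requests is at most $Nr\,(2\beta^2/b)\,\beta L\le2\eta B$. This proves \eqref{eq:inner}.

\emph{The decoys.} For each slot $\sigma$, draw $2MN$ further independent trails, each with an independent uniform pattern $\pi\in\{0,\dots,\beta-1\}^r$. If step $i$ is such a trail's first visit to $c_i$, it requests only $(c_i,J)$, where $J\supseteq\sigma$ has length $b^{\pi_i}$. Let $Y$ be the set of these requests. The input is $X\cup Y$.

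The expected number of steps whose site also lies on another trail is at most $(3MB)^2/m\le\xi/10$. With probability at least $9/10$ there are at most $\xi$ such steps. In that case at most $\xi$ vertices of $Y$ are not lone.

Fix a call $\cP$ with support $U$. For each slot $\sigma$ and possible trail, fix a pattern that selects, at every step, the vertex of $U^*$ at that site whose window contains $\sigma$, whenever there is one. A decoy is \emph{matched} if it has this pattern. This happens with probability $1/M$, independently of its trail. By the Chernoff bound, every slot has at least $N$ matched decoys, except with probability $Le^{-N/4}$. Conditioned on this event, apply the original request rule to the first $N$ matched trails of each slot. This gives a set $X'$ that is distributed as $X$ and satisfies $X'\cap U^*\subseteq Y$.

Now fix a circuit of size $S\le2^{n^{1-\eps}}$. By \eqref{eq:ZN} we have $N\ge500n^{1-\eps}$ and $N\ge1000L$, so $SLe^{-N/4}<1/100$. Apply Lemma~\ref{lem:X}(ii) to all pieces, to $\{V\}$, and to each call on $X\cap U^*$, $X\cap U^\circ$ and $X'\cap U^*$. These are at most $6S^2$ events. We can thus fix an outcome in which none of the failures above occurs. Then $\opt\ge|X|\ge\beta B/2$.

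\emph{Counting the output.} Let a call $\cP$ have optimum $a$ on $X\cup Y$, and optimum $\lambda$ on the lone requests. Then $\val(\cP,Y)\le\lambda+\xi$, and
\[
\val(\cP,X\cap U^*)\le\val(\cP,X'\cap U^*)+2\xi\le\lambda+3\xi .
\]
Hence $a\le2\lambda+4\xi+\val(\cP,X\cap U^\circ)$. If the answer contains a request that is not lone, then $\lambda<a/3$, and so $a\le3\val(\cP,X\cap U^\circ)+12\xi$.

By \eqref{eq:cap}, the output has at most $(1+2\eta)B$ lone requests. Its size is therefore at most $\beta B+(1+2\eta)B+\xi\le2\beta B$, and Lemma~\ref{lem:cut} again gives at most $K$ pieces. We count the output requests that are not lone. By \eqref{eq:inner}, the answers to calls contain at most $3(5\eta B+K\xi)+12K\xi=30\eta B$ of them. The narrow pieces contain at most $6\eta B$ vertices of $X$, and at most $\xi$ vertices of $Y$ that are not lone. The remaining pieces contain at most $\eta B$ vertices. The total is at most $38\eta B$.

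A site on only one trail holds at most $\beta$ requests, and the sites on several trails hold at most $\beta\xi\le B$ in all. So at most $(1+2\eta)B+38B+B\le41B\le82\,\opt/\beta$ requests are at distance zero from the output.
\end{proof}

\subsection{A matching upper bound}

The $\log\log$ factor in Corollary~\ref{cor} can indeed be saved. We use a hierarchy of intervals with large arity, and let each restricted version take blocks from several levels.

\begin{theorem}\label{thm:upper}
Every undirected network with integer windows of length at most $L$ has a pasting circuit of size $(n\Delta)^{O(1)}$ and ratio at most $(1+o(1))\alpha\log L/\log\log L$. If the windows are dyadic, only orienteering calls are needed. For arbitrary windows, the same size and both kinds of call give ratio $O(\alpha\log n/\log\log n)$.
\end{theorem}
\begin{proof}
We may assume $L\le T$. Let $q\ge2$ be a power of two, and put $G=\max\{1,\lceil\log_qL\rceil\}$. For $0\le i\le G$, the \emph{cells} of level $i$ are the intervals $[jq^i,(j+1)q^i]$. Color the cells of levels below $G$ so that siblings have different colors and no cell has the color of an ancestor. A cell has at most $G-1$ colored ancestors, so $G+q-1$ colors suffice when we work from the top down. Cells of one color have disjoint interiors.

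Suppose that $I(v)$ lies in a cell of level $G$. Let the \emph{home} of $v$ be a lowest cell of positive level that contains $I(v)$. If $I(v)$ meets a child of its home, then it contains an endpoint of that child. For a home of level $1$ this follows from integrality, and otherwise from the fact that no child contains $I(v)$. For each color, form a restricted version by intersecting each $I(v)$ with the child of its home that has that color; if there is no such child, the window becomes empty. These versions are blocked, and together they cover $I(v)$.

Any remaining window contains a multiple of $q^G$ in its interior. Split it there. The left parts form one more blocked version and the right parts another, with the cells of level $G$ as blocks. Proposition~\ref{prop:dp} now gives ratio $\alpha(G+q+1)$. Taking $q=\Theta(\log L/(\log\log L)^2)$ yields the first claim.

A dyadic window lies in a cell of level $G$ and is a union of children of its home. We then keep only the children contained in it, and every version is modular.

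For arbitrary windows, apply an increasing bijection of the time axis that sends the at most $2n$ window endpoints to consecutive integers. Construct the versions with $L=2n$ and map them back. They remain blocked, and their window endpoints are among the original ones.
\end{proof}

\section{Conclusions}

Three questions remain open.
\begin{itemize}
\item Are boundary calls needed in Theorem~\ref{thm:upper}? With orienteering calls alone and arbitrary integer windows, we know only that the best ratio lies between $\Omega(\alpha\log L/\log\log L)$ and the $O(\alpha\log L)$ of \cite{CK}.
\item Lemma~\ref{lem:narrow} relies on expansion. What is the trade-off between size and ratio for pasting circuits on trees, or in the plane?
\item Suppose that an algorithm makes its calls in a few rounds, and chooses the vertex sets for each round from the earlier answers. How many rounds are needed to reach the ratio of \cite{ZX}?
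\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{STOC}, 1987.
\bibitem{BBCM} N.~Bansal, A.~Blum, S.~Chawla and A.~Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. \emph{STOC}, 2004.
\bibitem{CK} C.~Chekuri and N.~Korula. Approximation algorithms for orienteering with time windows. arXiv:0711.4825, 2007.
\bibitem{CKP} C.~Chekuri, N.~Korula and M.~P\'al. Improved algorithms for orienteering and related problems. \emph{ACM Transactions on Algorithms} 8(3), 2012.
\bibitem{CKu} C.~Chekuri and A.~Kumar. Maximum coverage problem with group budget constraints and applications. \emph{APPROX}, 2004.
\bibitem{CP} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. \emph{FOCS}, 2005.
\bibitem{FW} G.~N.~Frederickson and B.~Wittman. Approximation algorithms for the traveling repairman and speeding deliveryman problems. arXiv:0905.4444, 2009.
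\bibitem{Fr} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS} 195, 2008.
\bibitem{JSn} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM} 29(3), 1982.
\bibitem{JS} S.~Jukna and H.~Seiwert. Approximation limitations of pure dynamic programming. \emph{SIAM Journal on Computing} 49(1), 2020. arXiv:2012.12831.
\bibitem{KN} K.~Kluk and J.~Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{ZX} J.~Zhao and M.~Xiao. Directed $k$-Tour, $k$-Stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
\end{thebibliography}

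\end{document}
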